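# Which Gradual Domain Shifts Are Gradient Flows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-flow methods for gradual domain adaptation (GDA) generate intermediate domains by moving labeled source samples with Langevin dynamics. These dynamics are curl-free, reversible and noisy, so they seem unable to follow a rotation or to keep adjacent classes apart. We determine which shifts they can approximate. In every dimension $d\ge2$ and at any fixed positive noise level, the closure of the Langevin semigroups with smooth, time-independent potentials is the set of **all** Markov semigroups on $L^1(\mathbb R^d)$. Convergence holds in total variation, for every initial density, uniformly on bounded time intervals. Every single Markov operator is also a limit. Consequently, one label-blind energy can track, in Wasserstein distance, any continuous path of domains with deterministic source labels and constant class proportions. For tracking in total variation, we give a necessary and sufficient condition. The closure theorem fails in dimension one, and it fails for uniform approximation of log-densities.

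## 1 Introduction

Unsupervised domain adaptation seeks a classifier for an unlabeled target domain, given a labeled source domain. When the two are far apart, GDA crosses the gap through a sequence of intermediate domains (Kumar et al., 2020; Wang et al., 2022).

If no such domains are observed, they can be generated (Sagawa & Hino, 2022; He et al., 2023). Zhuang et al. (2024) generate them by a Wasserstein gradient flow along which each sample keeps its label. Their method, GGF, starts from Langevin dynamics and adds two further energies to counter label switching and diffusion noise. On rotated digits, they find that the generated domains follow the real ones for some classes and not for others.

This raises a question that comes before any choice of energy: **which labeled shifts can a gradient flow reproduce at all?** There are three apparent obstructions. A gradient flow dissipates energy, so it has no cycles. Its kernel satisfies detailed balance. Its noise mixes neighboring classes. Earlier constructions of time-independent dynamics send one initial law to one terminal law (Ekström et al., 2013; De Nitti & Fernández-Real, 2024). Adaptation needs the same dynamics to move every class correctly, at every intermediate time.

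We answer the question for a single smooth potential that depends neither on time nor on the label. The answer depends on how domains are compared.

**(1)** In *total variation*, gradient flows approximate exactly the time-homogeneous Markov shifts (Theorem 1, the main result). These include rotations, nonreversible diffusions and jump processes. Theorem 2 turns this into a criterion on a sequence of labeled domains.

**(2)** In *Wasserstein distance*, they approximate every continuous shift with deterministic source labels and constant class proportions (Theorem 3).

**(3)** In the *uniform norm of log-densities*, detailed balance remains an obstruction (Proposition 2).

These are results on expressive power. The potential depends on the shift, and Corollary 2 shows that unlabeled samples cannot select it without further assumptions.

## 2 Preliminaries and Background

### 2.1 Setting and Notation

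Features lie in $\mathbb R^d$ and labels in a finite set $\mathcal Y$. A *labeled domain* is a family $\rho=(\rho^y)_{y\in\mathcal Y}$ of nonnegative integrable functions whose class proportions $\theta_y=\int\rho^y>0$ sum to one. Its labels are *deterministic* if the sets $\{\rho^y>0\}$ are disjoint. We write $\mathrm{err}_\rho(h)$ for the zero-one error of a classifier $h$, and $\mathrm{err}^\star_\rho$ for the Bayes error.

We use $\mathrm{TV}(\rho,\tilde\rho)=\frac12\sum_y\|\rho^y-\tilde\rho^y\|_1$ and the Wasserstein distance $W$ with cost $\min\{1,|x-x'|+\mathbf 1_{y\ne y'}\}$. Thus $W\le\mathrm{TV}$.

**Markov shifts** A *Markov operator* is a positive linear operator on $L^1$ that preserves integrals. It is a contraction. A *Markov semigroup* is a strongly continuous semigroup of such operators. We put $K\rho=(K\rho^y)_y$. Each sample then moves without reference to its label and keeps that label.

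### 2.2 Wasserstein Gradient Flow

Fix a smooth base potential $V_0$ with Lipschitz gradient and $e^{-V_0}\in L^1$. It may be the distribution-based potential of GGF. Let $\mathcal V=V_0+C_c^\infty(\mathbb R^d)$. For $V\in\mathcal V$, let $P_t^V$ map the density of $X_0$ to that of $X_t$, where

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t. \tag{1}$$

This is the Wasserstein gradient flow of the relative entropy with respect to the Gibbs law of $V$ (Jordan et al., 1998). Any other positive noise level reduces to (1) by rescaling time and the potential.

For a bounded open set $\Omega$ and a weight $m$ bounded between positive constants, $S_t^m$ denotes the analogous semigroup with potential $-\log m$ and reflection at $\partial\Omega$ (Appendix A.1).

## 3 Realizing a Markov Shift via Gradient Flow

Let $d\ge2$. Fix non-overlapping dyadic cubes $Q_1,\dots,Q_M$, a time step $\tau>0$, and a stochastic matrix $A$ with positive rational entries. Let $p=pA$ be its stationary probability vector. For a probability vector $a$, put

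$$[a]=\sum_i a_i\mathbf 1_{Q_i}/|Q_i|.$$

We build a potential that sends every $[a]$ approximately to $[aA]$ in time $\tau$. The idea is to unroll the chain into a forest, lay out the forest as a maze that nearly fills the cubes, and drive samples through the maze by a pressure.

### 3.1 A Tower for Removing Cycles

Fix $L\ge4$. Consider the words $w=(i_0,\dots,i_\ell)$ with letters in $\{1,\dots,M\}$ and *level* $0\le\ell\le L-1$. Put

$$A_w=\prod_{j=1}^{\ell}A_{i_{j-1}i_j},\qquad \nu_w=p_{i_0}A_w/L.$$

For $\ell\ge1$, the parent of $w$ is $w^+=(i_1,\dots,i_\ell)$. The words form a forest, with roots at level $0$ and leaves at level $L-1$. Since $A$ is stochastic and $pA=p$,

$$\sum_{w:\,i_0=i}A_w/L=1,\qquad \sum_{v:\,v^+=w}\nu_v=\nu_w\quad\text{if }w\text{ is not a leaf}. \tag{2}$$

Let $\Gamma$ be the set of pairs $(w,s)$ with $0<s<1$, equipped with the measure $\nu=\nu_w\,ds$. Define the speed

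$$c(w,s)=\begin{cases}s/\tau&\text{on leaves},\\ (1-s)/\tau&\text{on roots},\\ 1/\tau&\text{otherwise}.\end{cases}$$

A point moves according to $\dot s=c$ and passes from $(w,1)$ to $(w^+,0)$. Pushing densities forward gives a Markov semigroup $R_t$ on $L^1(\nu)$.

A word lists the cubes that a sample will visit. All motion goes down the forest. Each level carries only a fraction $1/L$ of the mass, so the loss at the top is small.

### 3.2 Walls for Controlling the Noise

**Boxes** By (2), we can cut $Q_i$ into slabs of volumes $|Q_i|A_w/L$, indexed by the words beginning with $i$. Shrink all slabs about their centers by the same rational factor. This gives disjoint closed boxes $B_w$ with rational vertices and

$$|B_w|=\kappa|Q_{i_0}|A_w/L,$$

where $\kappa<1$ is as close to $1$ as we wish. Call the coordinatewise smallest corner of $B_w$ its *inlet* and the opposite corner its *outlet*.

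**Corridors** For each non-leaf $w$, we draw a tree of axis-parallel segments with rational endpoints. It meets the boxes exactly in the inlet of $w$ and the outlets of its children. Different trees are disjoint.

To draw these trees, attach a short outward segment to each inlet and outlet that is needed. Then take the non-root words $v$ one at a time. Join the outlet segment of $v$ to the tree already attached to the inlet of $v^+$, by a simple arc whose interior avoids everything drawn so far. Because the words form a forest, each arc joins two different components. The figure therefore remains a disjoint union of contractible compact polyhedra. By Alexander duality, its complement is connected when $d\ge2$. So the next arc exists, and it can be taken axis-parallel and rational.

**The maze** Let $\delta\to0$ along values for which all vertices above lie in $2\delta\mathbb Z^d$. Each side of $B_w$ then contains an odd number of points of $\delta\mathbb Z^d$. A serpentine path, with rows parallel to the first axis, visits all $n_w$ lattice points of $B_w$ from inlet to outlet. These paths and the corridors form a forest in $\delta\mathbb Z^d$.

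Center an open cube of side $\delta$, called a *cell*, at each vertex of this forest. For each edge, add the open face shared by its two cells. The result is an open set $\Omega$, and all other faces are walls.

Let $\Omega_w$ be the union of the cells centered in $B_w$. Then $|\Omega_w\triangle B_w|\to0$, and the remaining corridor cells have total volume $O(\delta^{d-1})$. Set $\omega=\nu_w/|\Omega_w|$ on $\Omega_w$ and $\omega=1$ on the corridors. This weight is bounded above and below, uniformly in $\delta$.

Match the $k$-th cell $D$ of $\Omega_w$ with the interval

$$I_D=\{w\}\times\big((k-1)/n_w,\;k/n_w\big),$$

so that $\nu(I_D)=\int_D\omega$. Define a contraction $\iota:L^1(\nu)\to L^1(\Omega)$ as follows. On $D$, let $\iota g$ be $\omega$ times the average of $g$ over $I_D$. On the corridors, let $\iota g=0$.

### 3.3 Pressure-based Energy for Driving the Samples

Let $\sigma=1/\tau$ on $\Omega_w$ for leaves, $\sigma=-1/\tau$ on $\Omega_w$ for roots, and $\sigma=0$ elsewhere. By (2), $\omega\sigma$ has integral zero on each component of $\Omega$. Let the pressure $\psi\in H^1(\Omega)$ solve the Neumann problem

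$$\int_\Omega\omega\,\nabla\psi\cdot\nabla\zeta=\int_\Omega\omega\sigma\zeta\qquad\text{for all }\zeta\in H^1(\Omega). \tag{3}$$

The maze has no loops. Conservation of mass alone therefore fixes the flux of $-\omega\nabla\psi$ through each passage.

### 3.4 Complete Construction

Set $m=\omega e^{-\psi}$ on $\Omega$. The final potential is a smooth approximation of $-\log m$ in which the walls are replaced by high barriers. The parameters are chosen in this order: $L$ and $\kappa$, then $\delta$, then the smoothing.

## 4 Theoretical Analysis

Three lemmas justify the construction. All proofs are in Appendix B.

For a probability vector $a$, let $g_a(w,s)=a_{i_0}/p_{i_0}$. For $0\le t\le\tau$, let $g_{a,t}$ equal $g_{aA}$ where $s<t/\tau$ and $g_a$ elsewhere.

**Lemma 1** *For $0\le t\le\tau$, we have $\|R_tg_a-g_{a,t}\|_{L^1(\nu)}\le6/L$.*

**Lemma 2** *Problem (3) has a bounded solution. For every $g\in L^1(\nu)$,*

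$$\sup_{t\le\tau}\|S_t^m\iota g-\iota R_tg\|_1\longrightarrow0\qquad\text{as }\delta\to0.$$

**Lemma 3** *Let $\Omega$ be any bounded open set, and let $m$ be bounded between positive constants. There are $V_n\in\mathcal V$ such that $\sup_{t\le\tau}\|P_t^{V_n}f-S_t^mf\|_1\to0$ for every $f\in L^1(\Omega)$, where functions are extended by zero.*

**Proposition 1 (One Step)** *For every $\varepsilon>0$ there is $V\in\mathcal V$ such that, for all probability vectors $a$,*

$$\|P_\tau^V[a]-[aA]\|_1\le\varepsilon,\qquad \sup_{t\le\tau}\|P_t^V[a]-[a]\|_1\le\|aA-a\|_1+\varepsilon.$$

Refining the cubes gives the main theorem.

**Theorem 1 (Closure of Gradient Flows)** *Let $d\ge2$.*

*(a) For every Markov operator $K$ on $L^1(\mathbb R^d)$ and every $\tau>0$, there are $V_n\in\mathcal V$ such that $P_\tau^{V_n}f\to Kf$ in $L^1$ for all $f\in L^1$.*

*(b) A family of operators $(K_t)_{t\ge0}$ on $L^1(\mathbb R^d)$ is a Markov semigroup if and only if there are $V_n\in\mathcal V$ such that*

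$$\sup_{0\le t\le T}\|P_t^{V_n}f-K_tf\|_1\longrightarrow0\qquad\text{for all }f\in L^1\text{ and }T<\infty.$$

One sequence of potentials serves all initial densities, and hence all labelings. This lets us decide when given intermediate domains can be generated.

**Theorem 2 (Tracking in Total Variation)** *Let $d\ge2$, and let $\rho_0,\dots,\rho_T$ be labeled domains. The following are equivalent.*

1. *For every $\varepsilon>0$, some $V\in\mathcal V$ satisfies $\mathrm{TV}(P_t^V\rho_0,\rho_t)\le\varepsilon$ for $t=1,\dots,T$.*
2. *Some Markov operator $K$ satisfies $K\rho_t=\rho_{t+1}$ for all $t<T$.*
3. *For every convex, positively homogeneous $\Phi:\mathbb R^{T|\mathcal Y|}\to\mathbb R$,*

$$\int\Phi(\rho_1(x),\dots,\rho_T(x))\,dx\le\int\Phi(\rho_0(x),\dots,\rho_{T-1}(x))\,dx.$$

For example, condition 3 forces the Bayes error to be nondecreasing and $\mathrm{TV}(\rho_t,\rho_{t+1})$ to be nonincreasing. GDA theory usually compares domains in Wasserstein distance. There, for a source with deterministic labels, these constraints disappear.

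**Theorem 3 (Tracking in Wasserstein Distance)** *Let $d\ge2$. Let $(\rho_t)_{0\le t\le T}$ be a $W$-continuous path of labeled domains with constant class proportions, and let $\rho_0$ have deterministic labels. For every $\varepsilon>0$, some $V\in\mathcal V$ satisfies*

$$\sup_{0\le t\le T}W(P_t^V\rho_0,\rho_t)\le\varepsilon.$$

**Corollary 1 (Target Error of the Best Energy)** *Let $d\ge2$ and $T>0$. Let $\mu,\pi$ be labeled domains with equal class proportions. Then*

$$\inf_{V\in\mathcal V}\mathrm{TV}(P_T^V\mu,\pi)=\inf_{K\text{ Markov}}\mathrm{TV}(K\mu,\pi)\le\mathrm{err}^\star_\mu.$$

*Hence, for each $\varepsilon>0$, there is $V\in\mathcal V$ with the following property. If $\hat h$ minimizes the empirical error over a class $\mathcal H$ on $n$ independent samples from $P_T^V\mu$, and the loss class has VC dimension $v$, then*

$$\mathbb E\,\mathrm{err}_\pi(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}_\pi(h)+2\,\mathrm{err}^\star_\mu+\varepsilon+O\big(\sqrt{v/n}\big).$$

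**Remark:** The bound of Zhuang et al. (2024, Theorem 1) assumes a strongly convex potential. It contains a transport cost, a Wasserstein term, and the source error of the target labeling function. Corollary 1 shows that the gradient-flow form forces none of these terms. It does not replace their bound, because the best energy depends on the target labels.

## 5 Examples and Limits

### 5.1 Rotations

Rotation at constant speed is a Markov semigroup. By Theorem 1, one static energy can carry any planar labeled density, such as the two moons, through any given number of full turns. The labeled distribution stays within $\varepsilon$ in total variation throughout, even if the classes touch.

This flexibility has a statistical cost.

**Corollary 2 (Unlabeled Domains Do Not Suffice)** *Let $d\ge2$, and let $\mu$ be the standard Gaussian labeled by the sign of $x_1$. A learner knows $\mu$ and knows that the domains are exactly $P_t^V\mu$ for some $V\in\mathcal V$. It draws $n$ fresh unlabeled samples at times of its choice in $[0,T]$. For every such learner and every $\varepsilon>0$, there is $V\in\mathcal V$ for which all these domains have Bayes error at most $\varepsilon$, while the learner's expected error at time $T$ is at least $\frac12-(n+1)\varepsilon$.*

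### 5.2 Dimension, Metric and Energy

**Proposition 2**

*(a) Theorem 1(a) is false for $d=1$, and so is the approximation of all Markov semigroups.*

*For (b) and (c), let $d$ be arbitrary and $V=V_0+U\in\mathcal V$. Start (1) from the density $\mu_0\propto e^{-V_0}$, and put $\mu_T=P_T^V\mu_0$. Let $\gamma$ and $\gamma^*$ be the laws of $(X_0,X_T)$ and $(X_T,X_0)$.*

*(b) Suppose that $\mu_0$ has Poincaré constant $C_P$ and that $|\log(\mu_T/\mu_0)|\le\beta\le1$. Then, with a universal constant $C$,*

$$\mathrm{TV}(\gamma,\gamma^*)\le C\big(\beta+\sqrt{\beta C_P/T}\big).$$

*(c) We always have $2\,\mathrm{TV}(\gamma,\gamma^*)^2\le(\max U-\min U)\,\mathrm{TV}(\mu_0,\mu_T)$.*

For an example, divide a planar standard Gaussian into three equal sectors, one per class, and rotate it by a third of a turn. A flow that reproduces this labeled shift within $\varepsilon<\frac12$ sends a sample to the next sector with probability at least $1-\varepsilon$. Thus $\mathrm{TV}(\gamma,\gamma^*)\ge1-2\varepsilon$.

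By (b), such flows cannot converge uniformly in log-density. In particular, they cannot match the unlabeled target exactly. By (c), the range of $U$ is at least $2(1-2\varepsilon)^2/\varepsilon$. So both the approximation and the unbounded energies in Theorem 1 are necessary.

## 6 Related Work

**Gradual Domain Adaptation** Kumar et al. (2020) and Wang et al. (2022) analyze self-training along given domains. Generated domains have been built from normalizing flows (Sagawa & Hino, 2022), optimal transport (He et al., 2023) and gradient flows (Zhuang et al., 2024; Chen et al., 2026). These works study particular generators, whereas we characterize the range of a whole class.

**Time-independent Transport** Ekström et al. (2013) realize any centered law on the line as the time-one law of a generalized time-homogeneous martingale diffusion. De Nitti & Fernández-Real (2024) connect two densities by an autonomous vector field, which need not be smooth or a gradient. Lee et al. (2026) use autonomous flows stopped on a lower-dimensional target. These results are exact, but each prescribes one pair of laws. Abdelgalil & Georgiou (2026) factor diffeomorphisms into optimal transport maps, with a different potential for each factor.

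**Inference from Snapshots** Exact marginals on a time interval determine the potential of a gradient diffusion (Hashimoto et al., 2016). Away from equilibrium they also determine its diffusivity (Guan et al., 2026). Corollary 2 shows that this identifiability yields no finite-sample guarantee that is uniform over smooth potentials.

**Limits of Diffusions** The closest mathematical precedent we know is Camar-Eddine & Seppecher (2002). They identify the Mosco closure of diffusion functionals in dimension three and obtain nonlocal Dirichlet forms from thin conducting fibers. Their limits are symmetric. Ours need not be, and they arise already in the plane with a fixed diffusion coefficient.

Several ingredients of our construction are classical. Section 3.1 is a Rokhlin tower for a Markov shift. Limits of diffusions in narrow tubes were studied by Freidlin & Wentzell (1993). The picture of a particle that computes by drifting through a static labyrinth comes from Bennett's Brownian computer (Bennett, 1982).

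## 7 Conclusion

In dimension at least two, gradient flows of one static, label-blind energy approximate every Markov shift. Curl-free drift, reversibility and noise therefore do not limit which of these shifts can be generated. Any inductive bias of such a method must come from the restricted family of energies it uses. Our potentials are very intricate, and we make no claim of efficiency. The smallest energy range needed for a given accuracy remains open.

## References

M. Abdelgalil and T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

C. H. Bennett. The thermodynamics of computation—a review. *International Journal of Theoretical Physics*, 1982.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Mathematical Models and Methods in Applied Sciences*, 2002.

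Z. Chen, Z. Zhuang, et al. Rethinking the flow-based gradual domain adaptation: A semi-dual optimal transport perspective. arXiv:2602.01179, 2026.

N. De Nitti and X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.

E. Ekström, D. Hobson, S. Janson, and J. Tysk. Can time-homogeneous diffusions produce any distribution? *Probability Theory and Related Fields*, 2013.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

M. I. Freidlin and A. D. Wentzell. Diffusion processes on graphs and the averaging principle. *Annals of Probability*, 1993.

V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. In *AISTATS*, 2026.

T. Hashimoto, D. Gifford, and T. Jaakkola. Learning population-level diffusions with generative RNNs. In *ICML*, 2016.

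Y. He, H. Wang, B. Li, and H. Zhao. Gradual domain adaptation: Theory and algorithms. arXiv:2310.13852, 2023.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 1998.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. In *ICML*, 2020.

C.-K. Lee, F. Coeurdoux, et al. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.

S. Sagawa and H. Hino. Gradual domain adaptation via normalizing flows. arXiv:2206.11492, 2022.

E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. In *ICML*, 2022.

Z. Zhuang, Y. Zhang, and Y. Wei. Gradual domain adaptation via gradient flow. In *ICLR*, 2024.

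## A Mathematical Background

### A.1 Weighted Diffusions

The Dirichlet form $\int_\Omega m|\nabla u|^2$, with domain $H^1(\Omega)$ in $L^2(m)$, generates a conservative symmetric semigroup. Its action on densities $mu$ extends to the Markov semigroup $S_t^m$ on $L^1(\Omega)$. No regularity of $\partial\Omega$ is needed.

Let $G^m$ be its generator. For bounded $g$ and $z>0$, we have $(z-G^m)^{-1}(mg)=mu$, where $u$ is the unique solution in the form domain of

$$\int m\,(zu\zeta+\nabla u\cdot\nabla\zeta)=\int mg\zeta\qquad\text{for all }\zeta\text{ in the form domain}. \tag{4}$$

Moreover, $|u|\le\|g\|_\infty/z$. The same facts describe $P_t^V$, with $m\propto e^{-V}$ and the weighted Sobolev space on $\mathbb R^d$.

### A.2 The Trotter–Kato Theorem

We use Theorem 1.6.1 of Ethier & Kurtz (1986) in the following form. Let $S_t,S_t^n$ be strongly continuous contraction semigroups on Banach spaces $E,E_n$, with generators $G,G_n$. Let $\iota_n:E\to E_n$ be linear contractions, and fix $z>0$. Suppose that for each $f$ in a dense subspace there are $f_n\in E_n$ with

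$$\|f_n-\iota_nf\|\to0,\qquad\|(z-G_n)^{-1}f_n-\iota_n(z-G)^{-1}f\|\to0.$$

Then $\|S_t^n\iota_nf-\iota_nS_tf\|\to0$ for every $f\in E$, uniformly on bounded time intervals.

### A.3 Blackwell's Theorem

Let $f,g$ be $k$-tuples of nonnegative integrable functions on $\mathbb R^d$. There is a Markov kernel that sends each $f_j\,dx$ to $g_j\,dx$ if and only if $\int\Phi(g)\le\int\Phi(f)$ for all convex, positively homogeneous $\Phi:\mathbb R^k\to\mathbb R$ (Blackwell, 1953; Torgersen, 1991).

## B Proofs

### B.1 Proof of Lemma 1 (The Tower)

Suppose that $w$ has level between $1$ and $L-3$. Then $w$ and its children all have speed $1/\tau$. At time $t$, the part $s>t/\tau$ of $w$ still has density $g_a$. The part $s<t/\tau$ has been filled by the children $(i,w)$, so its density is

$$\frac1{\nu_w}\sum_i\nu_{(i,w)}\frac{a_i}{p_i}=\frac{(aA)_{i_0}}{p_{i_0}}.$$

Thus $R_tg_a=g_{a,t}$ outside three levels. Both functions are probability densities, and $g_{a,t}$ gives mass $1/L$ to each level. Their distance is therefore at most $6/L$. ∎

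### B.2 Proof of Lemma 2 (The Maze)

Constants below do not depend on $\delta$.

**Step 1: the pressure.** For $\zeta\in H^1(\Omega)$, let $\bar\zeta$ equal the average $\bar\zeta_D$ of $\zeta$ on each cell $D$. The Poincaré inequality on cubes gives

$$\|\zeta-\bar\zeta\|_2\le C\delta\|\nabla\zeta\|_2. \tag{5}$$

If $D,D'$ share an open face, integration across that face gives

$$|\bar\zeta_D-\bar\zeta_{D'}|\le\delta^{1-d}\|\nabla\zeta\|_{L^1(D\cup D')}.$$

Sum this along simple paths, and use (5) and $|\Omega|\le C$. It follows that $\zeta$ is within $C\delta^{1-d}\|\nabla\zeta\|_2$, in $L^2$, of a function that is constant on each component. Since $\omega\sigma$ annihilates such functions, the Lax–Milgram theorem solves (3), with

$$\|\nabla\psi\|_2\le C\delta^{1-d}. \tag{6}$$

A Sobolev embedding $H^1(\Omega)\subset L^r(\Omega)$ with $r>2$ holds cell by cell. Since $\sigma$ is bounded, Stampacchia's truncation argument gives $\psi\in L^\infty$. This bound may depend on $\delta$.

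**Step 2: the limiting resolvent.** Put $z=1/\tau$ and fix $g\in L^\infty(\nu)$. For $\xi=(w,s)$, let $\mathrm{Up}(\xi)\subset\Gamma$ be the set of points that will later pass through $\xi$. Mass leaves this set at rate $\nu_wc(\xi)R_tg(\xi)$. Taking Laplace transforms, we see that $q=\int_0^\infty e^{-zt}R_tg\,dt$ satisfies

$$\nu_wc(\xi)q(\xi)=\int_{\mathrm{Up}(\xi)}(g-zq)\,d\nu\qquad\text{for a.e. }\xi. \tag{7}$$

This equation has only one integrable solution. Indeed, if $g=0$, then $H(\xi)=\int_{\mathrm{Up}(\xi)}q\,d\nu$ satisfies $c\,\partial_sH=-zH$. So $|H|$ is nonincreasing in $s$ on each word. It starts at zero on the leaves, and induction down the forest gives $H=0$.

**Step 3: a uniform energy bound.** Write $\iota g=\omega g_\delta$ and $(z-G^m)^{-1}\iota g=\omega q_\delta$. By Appendix A.1 and Step 1, $q_\delta\in H^1\cap L^\infty$. Equation (4), with $u=e^\psi q_\delta$, becomes

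$$\int\omega(\nabla q_\delta+q_\delta\nabla\psi)\cdot\nabla\zeta=\int\omega(g_\delta-zq_\delta)\zeta. \tag{8}$$

Take $\zeta=q_\delta$ in (8) and $\zeta=q_\delta^2/2$ in (3). This eliminates the large drift:

$$\int\omega|\nabla q_\delta|^2+\int\omega\Big(z+\frac\sigma2\Big)q_\delta^2=\int\omega g_\delta q_\delta.$$

Since $z+\sigma/2\ge z/2$, we obtain

$$\|q_\delta\|_{H^1(\Omega)}\le C. \tag{9}$$

Let $\hat q_\delta$ be the function on $\Gamma$ that equals $(\bar q_\delta)_D$ on $I_D$. It is bounded in $L^2(\nu)$.

**Step 4: the flux through a cell.** Call a cell of $\Omega_w$ *straight* if it is not at the end of a row. It then has exactly two open faces, and they are opposite. The other cells of the sets $\Omega_w$ have total volume $O(\delta)$.

Removing a straight cell $D$ splits its component in two. The upstream part consists of the earlier cells of $\Omega_w$, the sets $\Omega_v$ for all descendants $v$ of $w$, and the corridors between them. Let $\zeta_D$ equal $1$ on this part, decrease affinely from $1$ to $0$ across $D$, and vanish elsewhere. Then $\zeta_D\in H^1(\Omega)$ and $|\nabla\zeta_D|=\delta^{-1}\mathbf 1_D$.

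Testing (8) and (3) with $\zeta_D$ gives

$$(\bar q_\delta)_D\int\omega\sigma\zeta_D+r_D=\int\omega(g_\delta-zq_\delta)\zeta_D, \tag{10}$$

where

$$r_D=\int_D\omega\big(\nabla q_\delta+(q_\delta-\bar q_\delta)\nabla\psi\big)\cdot\nabla\zeta_D.$$

By (5), (6), (9) and $\nu(I_D)\le C\delta^d$,

$$\sum_D\nu(I_D)|r_D|\le C\delta^{d-1}\big(\|\nabla q_\delta\|_1+\|q_\delta-\bar q_\delta\|_2\|\nabla\psi\|_2\big)\le C(\delta^{d-1}+\delta).$$

This tends to zero because $d\ge2$.

By (2), the leaves descending from a non-leaf $w$ have total mass $\nu_w$. Checking leaves, roots and the other words separately, we find that, uniformly for $\xi\in I_D$,

$$\int\omega\sigma\zeta_D=\nu_wc(\xi)+O(\delta^d).$$

The corridors and $D$ together have volume $O(\delta^{d-1})$. The Cauchy–Schwarz inequality and (9) therefore give

$$\int\omega(g_\delta-zq_\delta)\zeta_D=\int_{\mathrm{Up}(\xi)}(g-z\hat q_\delta)\,d\nu+O(\delta^{(d-1)/2}).$$

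Insert these estimates into (10). The non-straight cells contribute $O(\delta^{1/2})$ in $L^1(\nu)$, by the $L^2$ bound on $\hat q_\delta$. Hence

$$\Big\|\nu_wc\,\hat q_\delta-\int_{\mathrm{Up}(\cdot)}(g-z\hat q_\delta)\,d\nu\Big\|_{L^1(\nu)}\longrightarrow0. \tag{11}$$

**Step 5: strong convergence.** Along any subsequence on which $\hat q_\delta$ converges weakly in $L^2(\nu)$, the integrals in (11) converge pointwise and boundedly. The weak limit therefore solves (7), so it equals $q$.

Now (11) gives $c\hat q_\delta\to cq$ in $L^1(\nu)$. Since $c>0$, we have $\hat q_\delta\to q$ in measure. The $L^2$ bound upgrades this to convergence in $L^1(\nu)$. Finally, (5), (9) and the volume of the corridors give

$$\|\omega q_\delta-\iota\hat q_\delta\|_1\le C\big(\delta+\delta^{(d-1)/2}\big).$$

Thus $\|\omega q_\delta-\iota q\|_1\to0$, and Appendix A.2 completes the proof. ∎

### B.3 Proof of Lemma 3 (Smoothing the Walls)

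Choose smooth functions $\tilde m_n$, bounded between fixed positive constants, with $\tilde m_n\to m$ a.e. in $\Omega$. Choose $\vartheta_n,\chi_n\in C_c^\infty(\Omega;[0,1])$ such that $\vartheta_n$ is eventually $1$ on each compact subset of $\Omega$, and $\chi_n=1$ near $\operatorname{supp}\vartheta_n$. Take $\eta_n>0$ with $\eta_n(1+\|\nabla\chi_n\|_2^2)\to0$. Set

$$m_n=\vartheta_n\tilde m_n+\eta_ne^{-V_0},\qquad V_n=-\log(m_n/\eta_n).$$

Then $V_n\in\mathcal V$. Also, $m_n\to m\mathbf 1_\Omega$ a.e. and in $L^1$, and $\int m_n|\nabla\chi_n|^2\to0$.

Fix $g\in L^\infty(\Omega)$. Let $u_n$ solve (4) on $\mathbb R^d$ with weight $m_n$ and $z=1$. Then $|u_n|\le\|g\|_\infty$ and $\int m_n|\nabla u_n|^2\le C$. Along a subsequence, $u_n\to u$ a.e. in $\Omega$ and weakly in $H^1_{\rm loc}(\Omega)$. The gradient bound on compact subsets does not depend on the subset, so $u\in H^1(\Omega)$. Moreover, $\sqrt{m_n}\nabla u_n\rightharpoonup\sqrt m\nabla u$ in $L^2(\Omega)$.

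Test the equation with $\chi_n\zeta$, where $\zeta\in H^1(\Omega)\cap L^\infty$. The term containing $\nabla\chi_n$ tends to zero by the Cauchy–Schwarz inequality. Also, $\sqrt{m_n}\chi_n\nabla\zeta\to\sqrt m\nabla\zeta$ strongly in $L^2(\Omega)$. So $u$ satisfies (4) on $\Omega$ for bounded $\zeta$, and by truncation for all $\zeta\in H^1(\Omega)$.

This identifies $u$ uniquely. Hence $m_nu_n\to mu$ and $m_ng\to mg$ in $L^1(\mathbb R^d)$ along the whole sequence. Apply Appendix A.2, with extension by zero as the embedding. ∎

### B.4 Proof of Proposition 1 (One Step)

Choose $L$ and $\kappa$ with $6/L\le\varepsilon/5$ and $2(1-\kappa)<\varepsilon/5$. As $\delta\to0$,

$$\iota g_a=\sum_w\frac{a_{i_0}A_w}{L|\Omega_w|}\mathbf 1_{\Omega_w}\longrightarrow\kappa^{-1}[a]\,\mathbf 1_{\bigcup_wB_w}\quad\text{in }L^1.$$

This limit is at distance $2(1-\kappa)$ from $[a]$.

Fix $\delta$ so that $\|\iota g_a-[a]\|_1$ and the error in Lemma 2 for $g_a$ are both at most $\varepsilon/5$. Then fix $V$ so that the error in Lemma 3 for $\iota g_a$ is at most $\varepsilon/5$. It suffices to arrange this for the $M$ coordinate vectors $a$, since the others are convex combinations of them.

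By Lemma 1 and contractivity,

$$\|P_t^V[a]-\iota g_{a,t}\|_1\le4\varepsilon/5\qquad(0\le t\le\tau).$$

Both claims follow, because $g_{a,\tau}=g_{aA}$ and $\|g_{a,t}-g_a\|_{L^1(\nu)}\le\|aA-a\|_1$. ∎

### B.5 Proof of Theorem 1

All the operators are contractions and $L^1$ is separable. By a diagonal argument, it suffices to treat finitely many probability densities $f$, one horizon $T$, and one tolerance $\eta>0$.

For (a), put $N=1$. For (b), choose $\tau$ such that $\sup_{s\le\tau}\|K_sf-f\|_1\le\eta$ for each $f$, and put $K=K_\tau$ and $N=\lceil T/\tau\rceil$.

Tile a large cube by small dyadic cubes $Q_i$. Let $\Lambda f$ be the vector of masses of $f$ in these cubes, with the outside mass assigned to $Q_1$. The Markov operators $Ef=[\Lambda f]$ tend strongly to the identity as the grid is refined and enlarged. So we can fix a grid with

$$\|(EK)^kEf-K^kf\|_1<\eta\qquad(0\le k\le N).$$

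Define a stochastic matrix $A$ by $aA=\Lambda K[a]$. For $a=\Lambda f$, the last display reads $\|[aA^k]-K^kf\|_1<\eta$. These strict inequalities persist when $A$ is replaced by a nearby stochastic matrix with positive rational entries.

Apply Proposition 1 with $\varepsilon=\eta/N$. Iterating its first bound gives $\|P_{k\tau}^V[a]-[aA^k]\|_1\le\eta$. Therefore

$$\|P_{k\tau}^Vf-K^kf\|_1\le3\eta\qquad(0\le k\le N).$$

This proves (a).

In case (b), we also have $\|aA-a\|_1\le3\eta$. The second bound of Proposition 1 then gives $\|P_s^Vf-f\|_1\le6\eta$ for $s\le\tau$. For $t=k\tau+s\le T$ with $0\le s\le\tau$,

$$\|P_t^Vf-K_tf\|_1\le\|P_s^Vf-f\|_1+\|P_{k\tau}^Vf-K_{k\tau}f\|_1+\|f-K_sf\|_1\le10\eta.$$

Conversely, linearity, positivity, conservation of mass and the semigroup law pass to strong limits of contractions. Continuity in time passes to locally uniform limits. ∎

### B.6 Proof of Theorem 2

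*2 implies 1.* Apply Theorem 1(a) with $\tau=1$. Powers of strongly convergent contractions converge strongly.

*1 implies 3.* The function $\Phi$ is Lipschitz and is a supremum of countably many linear forms. For every Markov operator $P$ and every tuple $f$, positivity gives $\Phi(Pf)\le P\Phi(f)$. Hence $\int\Phi(Pf)\le\int\Phi(f)$. Take $P=P_1^V$ and $f=(\rho_0,\dots,\rho_{T-1})$. Condition 1 gives $\mathrm{TV}(P\rho_t,\rho_{t+1})\le2\varepsilon$. Now let $\varepsilon\to0$.

*3 implies 2.* Appendix A.3 provides a kernel that sends each $\rho_t^y$ to $\rho_{t+1}^y$. It sends $F=\sum_{t<T}\sum_y\rho_t^y$ to an absolutely continuous measure. It therefore does the same to every density that vanishes outside $\{F>0\}$. Redefine the kernel to be the identity on $\{F=0\}$. It then induces the required Markov operator. ∎

### B.7 Proof of Theorem 3

We store the time and the label in the fine position of a sample.

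Put $\rho_t=\rho_T$ for $t>T$, and let $\tau=T/N$. Tile $\mathbb R^d$ by cubes of diameter at most $\eta$. Choose disjoint sets $Z_{k,y}$, for $1\le k\le N$ and $y\in\mathcal Y$, with two properties. Each meets every cube in positive measure, and their union $Z$ has source mass at most $\eta$. Since the source labels are deterministic, we can partition the complement of $Z$ into sets $Z_{0,y}\supset\{\rho_0^y>0\}\setminus Z$.

For $k\ge1$, form $\tilde\rho_k^y$ by spreading the mass of $\rho_{k\tau}^y$ in each cube uniformly over the part of $Z_{k,y}$ in that cube. Then $W(\tilde\rho_k,\rho_{k\tau})\le\eta$. Define the Markov operator

$$Kf=\sum_{k=0}^N\sum_y\Big(\int_{Z_{k,y}}f\Big)\frac{\tilde\rho^y_{\min(k+1,N)}}{\theta_y}.$$

We have $\mathrm{TV}(K\rho_0,\tilde\rho_1)\le\eta$ and $K\tilde\rho_k=\tilde\rho_{\min(k+1,N)}$. So $W(K^k\rho_0,\rho_{k\tau})\le2\eta$ for every $k\ge0$.

The Markov semigroup $K_t=e^{t(K-I)/\tau}$ equals $\mathbb E K^J$, where $J$ is Poisson with mean $t/\tau$. By convexity of $W$,

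$$W(K_t\rho_0,\rho_t)\le2\eta+\mathbb E\,W(\rho_{\tau J},\rho_t).$$

The variable $\tau J$ has mean $t$ and variance at most $\tau T$. By uniform continuity of the path, the last term tends to zero as $N\to\infty$, uniformly in $t\le T$. Choose $\eta$ small and $N$ large, and apply Theorem 1(b). ∎

### B.8 Proofs of Corollaries 1 and 2

*Corollary 1.* The equality follows from Theorem 1(a). Let $h^\star$ be a source Bayes classifier, and put

$$Kf=\sum_y\Big(\int_{\{h^\star=y\}}f\Big)\pi^y/\theta_y.$$

A correctly classified source sample is sent to the target law of its own class. Thus $K\mu$ and $\pi$ can be coupled to agree with probability at least $1-\mathrm{err}^\star_\mu$.

Choose $V$ with $\mathrm{TV}(P_T^V\mu,\pi)\le\mathrm{err}^\star_\mu+\varepsilon/2$. The errors of any classifier on these two domains differ by at most this amount. The standard VC bound on $P_T^V\mu$ gives the claim. ∎

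*Corollary 2.* Apply Theorem 1(b) to two semigroups: the identity, and the rotation in the first two coordinates that makes half a turn in time $T$. We obtain two potentials that track the corresponding labeled paths within $\varepsilon$ in total variation. Their Bayes errors are at most $\varepsilon$ throughout.

Both unlabeled paths stay within $\varepsilon$ of the standard Gaussian. So the two laws of the learner's observations differ by at most $2n\varepsilon$ in total variation. The two ideal target labelings are opposite, so the errors of any classifier on the two actual targets sum to at least $1-2\varepsilon$. The learner's two expected errors therefore sum to at least $1-2\varepsilon-2n\varepsilon$. ∎

### B.9 Proof of Proposition 2

(a) On the line, solutions of (1) driven by the same Brownian motion keep their order. Let $f_-$ and $f_+$ be the uniform densities on $[-1,0]$ and $[0,1]$. Then

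$$\int_0^\infty P_t^Vf_-\le\int_0^\infty P_t^Vf_+,$$

and this inequality passes to strong limits. It fails for an operator that exchanges $f_-$ and $f_+$. Translation modulo $2$ on $[-1,1)$, extended by the identity elsewhere, is a Markov semigroup that makes this exchange at time one.

For the other parts, let $m$ be a multiple of $e^{-V}$, and put $f=\mu_0/m$ and $u=\mu_T/m$. Thus $f\propto e^U$. Reversibility gives

$$\frac{d\gamma^*}{d\gamma}(x,x')=\frac{f(x')}{f(x)}. \tag{12}$$

(b) Scale $m$ so that $\int mu^2=\int u\,d\mu_T=1$. The Dirichlet energy decreases along a symmetric semigroup, so

$$2T\int m|\nabla u|^2\le\int m(f^2-u^2)\le e^{2\beta}-1.$$

The measure $\mu_T$ has Poincaré constant at most $e^{2\beta}C_P$. Since $\int|\nabla\sqrt u|^2d\mu_T=\frac14\int m|\nabla u|^2$, we get

$$\mathrm{Var}_{\mu_T}(\sqrt u)\le C\beta C_P/T.$$

The normalization gives $\int(\sqrt u-1)^2d\mu_T\le2\,\mathrm{Var}_{\mu_T}(\sqrt u)$. By the Cauchy–Schwarz inequality, $\int|u-1|\,d\mu_T\le C\sqrt{\beta C_P/T}$. As $f/u=\mu_0/\mu_T\in[e^{-\beta},e^\beta]$, it follows that

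$$\mathbb E|f(X_0)-1|+\mathbb E|f(X_T)-1|\le C\big(\beta+\sqrt{\beta C_P/T}\big).$$

By (12), $\mathrm{TV}(\gamma,\gamma^*)=\mathbb E\big(1-f(X_T)/f(X_0)\big)_+$. The inequality $(1-b/a)_+\le|a-1|+|b-1|$, valid for $a,b>0$, completes the proof of (b).

(c) By Pinsker's inequality and (12),

$$2\,\mathrm{TV}(\gamma,\gamma^*)^2\le\mathrm{KL}(\gamma\,|\,\gamma^*)=\int U\,d(\mu_0-\mu_T)\le(\max U-\min U)\,\mathrm{TV}(\mu_0,\mu_T).\qquad∎$$
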